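# Implicit Regularization Can Wear Off: Counterexamples and Sharp Time Horizons for Overparameterized Asymmetric Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series of recent results shows that gradient descent from a small random initialization recovers a low-rank matrix from noiseless linear measurements, even when the factorized model is much wider than the rank. For asymmetric matrices, Soltanolkotabi, Stöger, and Xie proved this under a restricted isometry property (RIP) that does not depend on the width. Their guarantee concerns one iterate. We show that it cannot be extended to all later ones. For arbitrarily small RIP constants and initialization scales, we construct rank-one problems on which gradient descent first recovers the ground truth and then converges to a global minimizer with relative error at least one. We also determine how long recovery lasts. For a rank-one ground truth, initialization scale $\alpha$, step size $\mu$, and RIP constant $\delta$, the worst-case error at iteration $t\gtrsim\ln(1/\alpha)/\mu$ is $\alpha^2+\alpha^8\mu t$, up to a factor $\alpha^{-O(\delta)}$, until it becomes of order one.

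## 1 Introduction

Overparameterized models typically have many global minimizers, and gradient descent often finds one that generalizes. Low-rank matrix sensing is a standard model for this phenomenon [2, 3, 4]. One observes linear measurements of a matrix $X$ of rank $r$ and fits a product $VW^T$ whose factors have $k\ge r$ columns.

Soltanolkotabi, Stöger, and Xie [1] proved that a restricted isometry property of order $2r+1$ suffices for every $k$. From a Gaussian initialization of small scale $\alpha$, gradient descent with step size $\mu$ has error $O(\alpha^{3/5})$ at some iteration $T\lesssim\ln(1/\alpha)/\mu$.

What happens after iteration $T$? The data are noiseless, the loss is almost zero, and the factors are almost of rank $r$. It is natural to expect that the iterates stay close to $X$. In the symmetric setting, Li, Ma, and Zhang [3] prove this for about $\alpha^{-1/2}/\mu$ iterations and suggest that early stopping is unnecessary. Eftekhari and Zygalakis [5] point out that a later drift is not excluded, but report never having observed one.

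We prove that such a drift can occur under the hypotheses of [1], and we find its worst-case speed. Our measurement operator is almost blind to a two-dimensional space of high-rank matrices. The rank constraint cuts a hyperbola out of the corresponding plane through $X$. One branch contains $X$. The other passes very close to $X$ and leads to a distant global minimizer. The small nuisance part left by the initialization places gradient descent on the second branch.

## 2 Problem Formulation

Let $X\in\mathbb R^{n_1\times n_2}$ have rank $r$, and let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear. We normalize $\|X\|=1$ and write $\kappa=1/\sigma_r(X)$. The loss is

$$\mathcal L(V,W)=\tfrac12\|\mathcal A(VW^T-X)\|_2^2,\qquad V\in\mathbb R^{n_1\times k},\quad W\in\mathbb R^{n_2\times k}.\tag{1}$$

We stack the factors as $Z_t=(V_t;W_t)$ and put $M_t=V_tW_t^T$. Gradient descent reads

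$$V_{t+1}=V_t-\mu G_tW_t,\qquad W_{t+1}=W_t-\mu G_t^TV_t,\qquad G_t=\mathcal A^*\mathcal A(M_t-X).\tag{2}$$

Unless stated otherwise, $Z_0=\alpha\bar Z$, where $\bar Z$ has independent $\mathcal N(0,1)$ entries. All probabilities refer to $\bar Z$.

### Notation

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We write $E_{ij}=e_ie_j^T$, $\Lambda=\ln(1/\alpha)$, and $\operatorname{sym}(G)=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$. The residual, gradient, and imbalance are

$$\ell_t=\|\mathcal A(M_t-X)\|_2,\qquad\nabla_t=\nabla\mathcal L(Z_t),\qquad\Delta_t=V_t^TV_t-W_t^TW_t.$$

We drop the index $t$ when no confusion can arise.

## 3 Main results

The assumption on the measurements is the usual one.

**Definition 3.1** (Restricted Isometry Property [6]). The operator $\mathcal A$ has the RIP of order $j$ with constant $\delta$ if $\big|\|\mathcal A(E)\|_2^2-\|E\|_F^2\big|\le\delta\|E\|_F^2$ whenever $\operatorname{rank}E\le j$.

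Operators with this property and $m\lesssim j(n_1+n_2)/\delta^2$ exist, as Gaussian measurements show [7]. Our first theorem says that recovery can be temporary.

**Theorem 3.2.** *Let $X$ have rank one, let $0<\delta\le1/2$ and $0<\varepsilon<1$, and assume $50/\delta\le k<\min\{n_1,n_2\}$. There is $\alpha_0=\alpha_0(n_1,n_2,k,\delta,\varepsilon)>0$ such that for every $\alpha_1\in(0,\alpha_0]$ there is an operator $\mathcal A$, with the RIP of order $3$ and constant $\delta$, that has the following property. For each $\alpha\in[\alpha_1,\alpha_0]$ and each $0<\mu\le1/\Lambda$, with probability at least $1-\varepsilon$:*

*(a) $\|M_T-X\|_F\le\alpha^{2-1/k}$ at some iteration $T\le C\Lambda/\mu$.*

*(b) The iterates converge to a point of zero loss with $\|M_\infty-X\|\ge\|X\|$.*

*One can take $m=n_1n_2-1$. If $n_1=k+1$, one can instead take $m\le k^2+Cn_2/\delta^2$. Here, $C$ is an absolute constant.*

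The second theorem gives the worst-case error as a function of time.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds. Let $X$ have rank one, $0<\delta\le c$, $0<\varepsilon<1$, $\alpha\le\alpha_0(n_1,n_2,k,\delta,\varepsilon)$, and $0<\mu\le1/\Lambda$.*

*(a) For every operator with the RIP of order $3$ and constant $\delta$, with probability at least $1-\varepsilon$,*

$$\min\{1,\|M_t-X\|_F\}\le\alpha^{-C\delta}\,(\alpha^2+\alpha^8\mu t)\qquad\text{for all }t\ge C\Lambda/\mu.$$

*(b) If $50/\delta\le k<\min\{n_1,n_2\}$, then for every $t\ge0$ there is such an operator for which, with probability at least $1-\varepsilon$,*

$$\|M_t-X\|\ge\tfrac12\min\{1,\ \alpha^2+\alpha^8\mu t\}.$$

Part (a) rests on a deterministic estimate that holds for every rank and width.

**Theorem 3.4.** *Let $\mathcal A$ have the RIP of order $2r$ with constant $1/2$. There are $c,C>0$, depending only on $\kappa$, with the following property. Let $0<\rho,\mu\le c$, and let $Z_0$ be any point with*

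$$\|Z_0\|\le3,\qquad\ell_0\le c,\qquad\sum_{i>r}\sigma_i(Z_0)^2\le\rho.$$

*Then, whenever $\rho^4\mu t\le c$, we have $\|Z_t\|\le5$ and*

$$\|M_t-X\|_F\le C\big(e^{-c\mu t}\ell_0+\rho+\rho^4\mu t\big).$$

We now discuss what these results say about the guarantee of [1].

**Early stopping:** For small $\delta$, $\alpha$, and $\mu$, the problems in Theorem 3.2 satisfy all hypotheses of the main theorem of [1], with $r=\kappa=1$. Those hypotheses therefore do not imply that the limit is more accurate than the zero matrix. Reducing the step size does not help, and neither does any smaller threshold on $\alpha$ that is uniform over RIP operators.

**Accuracy and duration:** In rank one, the exponent $3/5$ can be raised to $2-O(\delta)$, but not above $2$. Up to factors $\alpha^{\pm O(\delta)}$, this accuracy lasts for $\alpha^{-6}/\mu$ iterations, and the error stays small for $\alpha^{-8}/\mu$ iterations. Neither horizon can be extended. In particular, the exponent $4$ in Theorem 3.4 is optimal.

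**Dependence on the width:** By polarization, the RIP of order $2$ gives

$$\|(\mathcal A^*\mathcal A-\mathrm{Id})(E)\|\le\delta\|E\|_*.\tag{3}$$

If $\delta\le1/(2k+2)$, it follows that $\|M_t-X\|_F\le\sqrt2\,\ell_t$, and every global minimizer recovers $X$. Theorem 3.2 applies once $\delta\ge50/k$. For $k<\min\{n_1,n_2\}$, the threshold for late failure is thus $\delta\asymp1/k$, whereas early stopping succeeds with $\delta$ independent of $k$.

**Overparameterization:** For fixed $\delta$, large $k$, $n_1=k+1$, and $n_2\ge k^2$, our example has $m=O(n_1+n_2)\ll k(n_1+n_2)$. This is the regime emphasized in [1]. At the other extreme, a single missing measurement suffices.

**Scope:** The operator depends on a lower bound $\alpha_1$ for the initialization scale, but not on the random initialization. Such a dependence is to be expected, since for a fixed operator the Łojasiewicz inequality bounds the remaining path length by a power of the loss [10]. We do not compute $\alpha_0$. Our lower bounds make no claim about fully Gaussian measurements or about $k\ge\min\{n_1,n_2\}$.

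## 4 Related work

**Guarantees at finite times:** The symmetric problem was analyzed in [3, 4], and a preconditioned method with a finite time horizon in [11]. For the asymmetric problem, Wind [8] weakened several hypotheses of [1] when the initialization has bounded misalignment, which essentially requires $k\gtrsim\max\{n_1,n_2\}$. That work already obtains error exponents arbitrarily close to $2$ at a prescribed iteration. The new content of Theorem 3.3 is the term $\alpha^8\mu t$, in both directions.

**Guarantees for the limit:** Xiong, Ding, and Du [9] prove convergence to $X$ from an imbalanced initialization under an RIP of order $2k+1$. The result of [5] likewise assumes injectivity at a rank proportional to that of the initialization. Local rates for a loss with a balancing penalty appear in [12]. By Lemma 5.2 below, our examples can satisfy the RIP up to an order proportional to $k$.

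**Negative results:** Razin and Cohen [13] and Li, Luo, and Lyu [14] gave counterexamples to the norm-minimization conjecture of [2]. These lie outside the RIP regime of [1]. Zhang [15] determines RIP thresholds for spurious local minima. Late loss of generalization has been observed empirically in neural networks [16]. We know of no earlier example in which gradient descent provably recovers a matrix from noiseless RIP measurements and then loses it.

**Techniques:** The use of a $2\times2$ determinant to obstruct a trajectory is inspired by [13]. Splitting the factors into signal and nuisance parts, and comparing the first iterations with the power method, follow [3, 4, 1]. The approximate conservation of the imbalance is from [17]. Bounding path lengths by gradient inequalities is classical [10].

## 5 Proof of the main results

### 5.1 Outline of the proof

Theorem 3.4 is proved in Appendix D, independently of the construction. The idea is that the nuisance part cannot double before the residual has fallen to $O(\rho^2)$. The remaining loss then limits how far the iterates can move.

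For the lower bounds, we follow gradient descent through three phases.

1. **Recovery:** The first column learns $X$. The other columns stay small and align with a fixed block.
2. **Capture:** The nuisance part becomes a positive multiple of the identity on this block, and the iterates settle on the wrong branch of the hyperbola.
3. **Escape:** A weak measurement drives the iterates along this branch.

### 5.2 Descent and balancedness

If $Z_t$ and $\mathcal A$ are bounded and $\mu$ is small in terms of these bounds, Taylor's theorem gives

$$\ell_{t+1}^2\le\ell_t^2-\mu\|\nabla_t\|_F^2.\tag{4}$$

We use the following consequences throughout.

**Lemma 5.1.** *Suppose that (4) holds for $t_0\le t<t_0+n$. Sums are over this range.*

*(a) We have $\mu\sum\|\nabla_t\|_F\le\sqrt{\mu n}\,\ell_{t_0}$ and $\|\Delta_{t_0+n}-\Delta_{t_0}\|\le\mu\ell_{t_0}^2$.*

*(b) If $\|\nabla_t\|_F\ge\lambda\ell_t$ in this range, then $\ell_{t_0+n}\le(1-\mu\lambda^2/2)^n\ell_{t_0}$ and $\mu\sum\|\nabla_t\|_F\le2\ell_{t_0}/\lambda$.*

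*(c) Any pair of factors satisfies $\|V\|^2\le\|M\|+\|\Delta\|$. If $\sigma_k(M)>0$, then also $\sigma_k(V)^2\ge\sigma_k(M)^2/(\sigma_k(M)+\|\Delta\|)$. The same bounds hold for $W$.*

Lemmas 5.1–5.3 are proved in Appendix A.

### 5.3 Construction of the measurement operator

By orthogonal invariance, we may take $X=E_{11}$. Set

$$d=k-1,\qquad\mathcal I=\{3,\dots,k+1\},\qquad\tau=1/8,\qquad\eta=\tau/d.$$

Define the $n_1\times n_2$ matrices

$$\Pi=\sum_{i\in\mathcal I}E_{ii},\qquad J=\sum_{i=1}^{\lfloor d/2\rfloor}(E_{2i+1,2i+2}-E_{2i+2,2i+1}).$$

Given $0<L\le1$ and $0<\beta\le L/3$, put $\gamma=\beta/\ln(1/\beta)$ and

$$H_1=\Pi-\tau E_{11}+E_{12}+\beta(L^{-1}-\tau)E_{21}+\beta E_{22},\qquad H_2=J+(1-\beta\tau)E_{21}+\beta E_{22}.$$

For a matrix $E$, let $E^{\rm out}$ be its part in the rows $\mathcal I$ and the columns beyond $k+1$. Let

$$s(E)=\frac{\langle\Pi,E\rangle}{d},\qquad u(E)=\frac{\langle J,E\rangle}{\|J\|_F^2},\qquad\mathcal PE=E-E^{\rm out}-s(E)H_1-u(E)H_2.$$

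Fix a linear map $\mathcal S$ on the outer block with the RIP of order $3$ and constant $\delta/2$. It serves only to reduce $m$, and the identity is an allowed choice. Our operator is

$$\mathcal A(E)=\big(\mathcal PE,\ \gamma u(E),\ \mathcal S(E^{\rm out})\big).\tag{5}$$

The range of $\mathcal P$ consists of the matrices that are orthogonal to $\Pi$ and $J$ and vanish on the outer block. We record $\mathcal PE$ in an orthonormal basis of this space. Thus $\mathcal S=\mathrm{Id}$ gives $m=n_1n_2-1$. If $n_1=k+1$ and $\mathcal S$ has $O(n_2/\delta^2)$ outputs, then $m\le k^2+O(n_2/\delta^2)$.

**Lemma 5.2.** *Let $j\le(k-2)/8$. If $\mathcal S$ has the RIP of order $j$ with constant $\delta'$, then $\mathcal A$ has it with constant $\delta'+8j/(k-2)$. In particular, if $k\ge50/\delta$, then $\mathcal A$ has the RIP of order $3$ with constant $\delta$.*

Taking adjoints in (5) gives

$$\mathcal A^*\mathcal A(E)=\mathcal PE-\frac{\langle H_1,\mathcal PE\rangle}{d}\Pi-\frac{\langle H_2,\mathcal PE\rangle-\gamma^2u(E)}{\|J\|_F^2}J+\mathcal S^*\mathcal S(E^{\rm out}).\tag{6}$$

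In particular, $\mathcal A^*\mathcal A(X)=X+\eta\Pi$.

We decompose every matrix $M$ as

$$M=X+sH_1+uH_2+K+D,$$

where $s=s(M)$, $u=u(M)$, and $K$ is the orthogonal projection of $M^{\rm out}$ onto $\ker\mathcal S$. Write $|D|=\|\mathcal A(D)\|_2$. Then $|D|\asymp\|D\|_F$, with constants depending only on $\mathcal S$. Moreover,

$$\ell^2=|D|^2+\gamma^2u^2,\qquad\|M-X\|\ge|s|.\tag{7}$$

The upper left $2\times2$ block of $X+sH_1+uH_2$ is

$$B=\begin{pmatrix}1-\tau s&s\\(1-\beta\tau)u+\beta(L^{-1}-\tau)s&\beta(s+u)\end{pmatrix}.$$

Expanding the determinant yields

$$\det B=\beta s(1-s/L)-(s-\beta)u=(s-\beta)(h(s)-u),\qquad h(s)=\frac{\beta s(1-s/L)}{s-\beta}.\tag{8}$$

For $s\ne0$, the block $s\Pi+uJ$ has rank $k-1$. A model of width $k$ can therefore represent $X+sH_1+uH_2$ only if $u=h(s)$. This is the hyperbola. The ground truth lies on the branch $s<\beta$. On the branch $s>\beta$, the residual $\gamma|h(s)|$ decreases until it vanishes at $s=L$.

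The next lemma controls the gradient near the second branch.

**Lemma 5.3.** *There is $c_0>0$ such that the following holds if $\gamma\le c_0\beta$ and $\beta\le c_0L$. Let $M=VW^T$ satisfy*

$$\tfrac32\beta\le s\le4L,\qquad|u|\le2s,\qquad|D|\le c_0s.$$

*Then $\sigma_k(M)\gtrsim s$. With $g=\|\nabla\mathcal L\|_F/\min\{\sigma_k(V),\sigma_k(W)\}$, we have*

*(i) $|u-h(s)|\lesssim|D|/s$,*

*(ii) $|D|\lesssim g+s(|u|+\beta)$.*

*If also $|D|\le c_0s^2$, then, with $\chi=\beta/s+s/L$,*

*(iii) $s|D|\lesssim g+\gamma\ell$,*

*(iv) either $g\ge\gamma\ell$, or both $g\gtrsim\gamma\ell\beta\chi/s$ and $|1-\ell/(\gamma\beta)|\lesssim\chi$.*

*All constants depend only on the dimensions and on $\mathcal S$.*

### 5.4 Three-Phase Analysis

We call the parameters *admissible* if

$$0<\mu\le1/\Lambda,\qquad0<\beta\le\alpha^{2-\eta},\qquad\alpha^{2-3\eta}\le L\le1.$$

The lemmas of this subsection hold for almost every $\bar Z$ and all sufficiently small $\alpha$. Here and in Appendices B and C, constants and thresholds may depend on the dimensions, $\mathcal S$, and $\bar Z$. They are uniform over admissible parameters, as are all terms $o(1)$ for $\alpha\to0$. Note that $\mathcal A$ is uniformly bounded, $\mu=o(1)$, and $\gamma=o(\beta)$.

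Multiplying $\bar Z$ on the right by an orthogonal matrix does not change $M_t$. We may therefore assume that the first rows of $V_0$ and $W_0$ have average $\alpha x_*e_1^T$ with $x_*>0$. Let $\alpha U$ be the average of the submatrices of $V_0$ and $W_0$ with rows $\mathcal I$ and columns $2,\dots,k$. The rotation depends only on the first rows, so $U$ is a Gaussian $d\times d$ matrix and is almost surely invertible.

Let $(v_t;w_t)$ be the first column of $Z_t$, and let $N_t$ consist of the other columns. Let $\iota(U)$ be the matrix of the same size as $N_t$ that has $U$ in the rows $\mathcal I$ of both factors and is zero elsewhere.

#### 5.4.1 Analysis of Phase 1

The term $\eta\Pi$ in $\mathcal A^*\mathcal A(X)$ amplifies $\iota(U)$ relative to the rest of the nuisance part. The following lemma is proved in Appendix B.

**Lemma 5.4.** *There are $t_1\le5\Lambda/\mu$ and $\rho\asymp\alpha^{2-2\eta}$ such that*

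$$(v_{t_1};w_{t_1})=(e_1;e_1)+O(\sqrt\rho),\qquad N_{t_1}=\sqrt\rho\,(\iota(U)+o(1)),\qquad\|\Delta_{t_1}\|=O(\rho).$$

*Moreover, $\|M_t-X\|\gtrsim\rho$ for $t<t_1$.*

Admissibility gives $\beta=o(\rho)$ and $\rho=o(L)$. Applying Theorem 3.4 at $t_1$, we obtain $\|Z_t\|\le5$ and

$$\|M_t-X\|_F\lesssim\sqrt\rho\,e^{-c\mu(t-t_1)}+\rho\qquad\text{for }0\le\mu(t-t_1)\le\rho^{-3},\tag{9}$$

where $c$ is absolute. Hence the error is $O(\rho)$ at $t_2=t_1+\lceil\Lambda/(c\mu)\rceil$. Since $\ell_{t_1}^2=O(\rho)$, Lemma 5.1(a) also gives

$$\|\Delta_t\|=O(\rho)\quad\text{for }t\ge t_1,\text{ as long as (4) continues to hold.}\tag{10}$$

#### 5.4.2 Analysis of Phase 2

On the time scale $1/(\mu\rho)$, the singular values of the nuisance part equalize. Their product is conserved to leading order, so they do not vanish.

**Lemma 5.5.** *Let $s_*=|\det U|^{2/d}$ and fix $\zeta\in(0,1)$. For sufficiently small $\alpha$, there is an iteration $t_3\in[t_2,\rho^{-2}/\mu]$ at which*

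$$\ell\le\zeta\rho,\qquad|u|\le\zeta\rho,\qquad|s-s_*\rho|\le\zeta\rho,$$

*and the rows $\mathcal I$ of both factors have norm $O(\sqrt\rho)$. Moreover, $\|M_t-X\|\gtrsim\rho$ for $t\le t_3$. The implied constants do not depend on $\zeta$.*

From here, the iterates reach the wrong branch while moving only a short distance.

**Lemma 5.6.** *There is an iteration $t_4\ge t_1$ with $t_4\lesssim\ln(1/\beta)/(\mu\rho^3)$ at which $\ell\le2\gamma\beta$ and $s\asymp\rho$. For $t\le t_4$, we have $\|Z_t\|=O(1)$ and $\|M_t-X\|\gtrsim\rho$.*

#### 5.4.3 Analysis of Phase 3

The loss is now too small for the iterates to change branches.

**Lemma 5.7.** *We have $\|M_t-X\|\ge\beta$ for all $t\ge0$. The iterates converge to a point with $\ell=0$ and $s=L$. Moreover, $\|M_t-X\|\ge4L/5$ for all $t\ge t_5$, where*

$$t_5\lesssim\frac{\rho L\ln^3(1/\beta)}{\mu\beta^5}.$$

Lemmas 5.5–5.7 are proved in Appendix C. Appendix E deduces Theorems 3.2 and 3.3.

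## A Proofs of Lemmas 5.1–5.3

**Proof of Lemma 5.1.** Summing (4) gives $\mu\sum\|\nabla_t\|_F^2\le\ell_{t_0}^2$. Part (a) follows from Cauchy–Schwarz and the identity

$$\Delta_{t+1}-\Delta_t=(V_{t+1}-V_t)^T(V_{t+1}-V_t)-(W_{t+1}-W_t)^T(W_{t+1}-W_t).\tag{11}$$

Part (b) follows from $2\ell_t(\ell_t-\ell_{t+1})\ge\mu\|\nabla_t\|_F^2$. For (c), note that $MM^T=(VV^T)^2-V\Delta V^T$ lies between $(VV^T)^2\mp\|\Delta\|VV^T$ in the semidefinite order. Hence

$$\|M\|^2\ge\|V\|^4-\|\Delta\|\|V\|^2,\qquad\sigma_k(M)^2\le\sigma_k(V)^4+\|\Delta\|\sigma_k(V)^2.$$

These imply the two bounds. The argument for $W$ is the same. ∎

**Proof of Lemma 5.2.** Let $\|E\|_F=1$, $\operatorname{rank}E\le j$, and $\theta=j/(k-2)$. Write $s=s(E)$ and $u=u(E)$. Since $\|E\|_*\le\sqrt j$, $\|\Pi\|=\|J\|=1$, and $\|J\|_F^2\ge k-2$, each of $|s|$, $|u|$, $ds^2$, and $\|J\|_F^2u^2$ is at most $\theta$. Thus $\|E-s\Pi-uJ\|_F^2\in[1-2\theta,1]$.

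Both $H_1-\Pi$ and $H_2-J$ have Frobenius norm at most $3/2$. Therefore

$$1-8\theta\le\|E-sH_1-uH_2\|_F^2+\gamma^2u^2\le(1+3\theta)^2+\theta^2\le1+8\theta.$$

The middle expression differs from $\|\mathcal A(E)\|_2^2$ by $\big|\|\mathcal S(E^{\rm out})\|_2^2-\|E^{\rm out}\|_F^2\big|$. This is at most $\delta'$, because $E^{\rm out}$ is a submatrix of $E$. ∎

**Proof of Lemma 5.3.** The implied constants below are independent of $c_0$, which is chosen last. In the stated range, (8) gives

$$h'(s)=-\frac{\beta^2(1-\beta/L)}{(s-\beta)^2}-\frac\beta L,\qquad\frac{\beta\chi}{2s}\le|h'|\le5,\qquad|h|\le9\beta,\qquad|h/\beta-1|\le3\chi.\tag{12}$$

By (5) and (6), the matrix $G=\mathcal A^*\mathcal A(M-X)$ satisfies

$$\langle G,H_1\rangle=0,\quad\langle G,H_2\rangle=\gamma^2u,\quad\langle G,D\rangle=|D|^2,\quad G_{22}=D_{22},\quad\|G\|_F\lesssim|D|+\gamma^2|u|.\tag{13}$$

**A nearby matrix of rank $k$:** Up to zero rows, $M-D$ is the direct sum of $B$ and a block with $d$ rows formed by $s\Pi+uJ+K$. Since $J$ is antisymmetric, the $d$ singular values of this block are at least $s$. Since $\operatorname{rank}M\le k$, we have $\sigma_{k+1}(M-D)\le\|D\|<s$. It follows that $\sigma_2(B)\le\|D\|$.

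Put $a(s)=(s-\beta)/(1-\tau s)\in[s/3,2s]$. As $B$ is bounded and $B_{11}\ge1/2$, the Schur complement

$$\phi=\det B/B_{11}=a(s)(h(s)-u)$$

satisfies $|\phi|\lesssim|D|$. This proves (i). The matrix

$$\tilde M=X+sH_1+uH_2+K-\phi E_{22}$$

has rank $k$, with $\sigma_k(\tilde M)\ge s/8$ and $\|M-\tilde M\|_F\lesssim|D|$. In particular, $\sigma_k(M)\gtrsim s$.

**Testing with tangent vectors:** Let $\mathcal T$ be the tangent space at $\tilde M$ to the manifold of rank-$k$ matrices. Each $\Xi\in\mathcal T$ equals $A\tilde M+\tilde MA'$, where

$$A=\Xi\tilde M^\dagger,\qquad A'=\tilde M^\dagger\Xi(\mathrm{Id}-\tilde M^\dagger\tilde M).$$

Both summands have Frobenius norm at most $\|\Xi\|_F$. Replacing $\tilde M$ by $M$, with $A$ and $A'$ fixed, changes them by $O(\|\Xi\|_F|D|/s)$. Furthermore, $|\langle G,AM\rangle|=|\langle GW,AV\rangle|\le g\|AM\|_F$, and likewise for $MA'$. Hence

$$|\langle G,\Xi\rangle|\lesssim\hat g\,\|\Xi\|_F,\qquad\hat g:=g+(|D|+\gamma^2|u|)|D|/s.\tag{14}$$

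In singular vector bases of $\tilde M$, write $M-\tilde M$ in blocks $R_{ij}$, and let $\Sigma$ contain the nonzero singular values. The condition $\operatorname{rank}M\le k$ forces $R_{22}=R_{21}(\Sigma+R_{11})^{-1}R_{12}$. Thus $M-\tilde M$ is within $O(|D|^2/s)$ of $\mathcal T$, and $|\langle G,M-\tilde M\rangle|\lesssim\hat g|D|$.

Now $|D|^2=\langle G,M-\tilde M\rangle-\phi G_{22}$, and both $|\phi|$ and $|G_{22}|$ are $O(|D|)$. We obtain

$$|D|\lesssim\hat g+\min\{|\phi|,|G_{22}|\}.\tag{15}$$

Since $\hat g\lesssim g+c_0|D|$ and $|\phi|\lesssim s(|u|+\beta)$, this proves (ii).

Differentiating $\tilde M$ in $s$ and $u$ shows that $\mathcal T$ contains the bounded matrices

$$H_2+aE_{22}\quad\text{and}\quad H_1+\psi H_2,\qquad\text{where }\psi=h'+\frac{a'}{a}(h-u).$$

By (13) and (14),

$$|\gamma^2u+aG_{22}|\lesssim\hat g,\qquad\gamma^2|u\psi|\lesssim\hat g.\tag{16}$$

The first bound and (15) give $s|D|\lesssim\hat g+\gamma\ell$. If $|D|\le c_0s^2$, then $\hat g\lesssim g+c_0s|D|$, and (iii) follows.

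**Proof of (iv):** Suppose that $g<\gamma\ell$. By (iii), $|D|\lesssim\gamma\ell/s\le c_0\ell$, so $\gamma|u|\ge\ell/2$. By (i), $|u-h|\lesssim\gamma\ell/s^2\lesssim c_0^2|u|$. Thus $|u|\le2|h|$ and $\ell\lesssim\gamma\beta$. Substituting back gives

$$|D|\lesssim\gamma^2\beta/s,\qquad|u-h|\lesssim\gamma^2\beta/s^2.$$

Consequently, $\big|\ell-\gamma|h|\big|\le|D|+\gamma|u-h|\lesssim\gamma\beta\chi$. With (12), this proves the claim about $\ell$.

Finally, $\gamma^2\beta/s^3\lesssim c_0^2|h'|$. It follows that $|\psi|\ge|h'|/2$ and $\hat g\lesssim g+c_0^2\gamma\ell|h'|$. The second bound in (16) now yields $g\gtrsim\gamma\ell|h'|\gtrsim\gamma\ell\beta\chi/s$. ∎

## B Analysis of the Recovery Phase (Proof of Lemma 5.4)

Write the first rows of $V_t$ and $W_t$ as $(p_t+q_t)^T$ and $(p_t-q_t)^T$. Let $V_t'$ and $W_t'$ be the factors with these rows set to zero, and let $v_t',w_t'$ be their first columns. Define

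$$x_t=\langle p_t,e_1\rangle,\qquad\xi_t=1-x_t^2,\qquad Y_t=Z_t-x_t(e_1;e_1)e_1^T,$$

$$\pi_t=\alpha\prod_{i<t}(1+\mu\xi_i),\qquad\lambda_t=\alpha\prod_{i<t}(1+\mu\eta\xi_i).$$

Let $t_1$ be the first iteration with $\xi_t\le\alpha^{1-\eta}$. We prove by induction that, for $t\le t_1$,

$$0<x_t<1,\qquad\frac12\le\frac{x_t}{x_*\pi_t}\le2,\qquad\|Y_t\|_F\le(\|\bar Z\|_F+1)\lambda_t,\qquad\frac{x_t^2}{\xi_t}\ge e^{\mu t}x_0^2.\tag{17}$$

These hold at $t=0$. Assume that they hold up to some $t<t_1$. The last inequality gives $\mu t\le4\Lambda$, so $\mu^2t\le4$. Taking logarithms of the products, we find

$$\lambda_t/\alpha\asymp(\pi_t/\alpha)^\eta.\tag{18}$$

In particular, $\lambda_t\lesssim\alpha^{1-\eta}$. Also, $\lambda_t\le\pi_t\lesssim x_t$.

We have $M-X=-\xi X+x(v'e_1^T+e_1w'^T)+O(\lambda^2)$. By (6),

$$G=-\xi(X+\eta\Pi)+x(v'e_1^T+e_1w'^T)+G'+O(\lambda^2),$$

where $G'\in\operatorname{span}\{\Pi,J\}$ has norm $O(x\lambda)$. Up to errors $O(\mu\pi_t\lambda_t^2)$, the updates are therefore

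$$\begin{aligned}p_{t+1}&=(1+\mu\xi)p,&V'_{t+1}&=V'+\mu\eta\xi\,\Pi W'-\mu x^2v'e_1^T,\\q_{t+1}&=(1-\mu\xi)q,&W'_{t+1}&=W'+\mu\eta\xi\,\Pi^TV'-\mu x^2w'e_1^T.\end{aligned}\tag{19}$$

Dividing the recursion for $p$ by $\pi_{t+1}$ and summing gives

$$p_{t+1}/\pi_{t+1}=x_*e_1+O(\Lambda\lambda_t^2).$$

This proves the second inequality in (17). It also shows that the other coordinates of $p_{t+1}$ are $o(\lambda_{t+1})$.

The linear map acting on $(q,V',W')$ in (19) is symmetric, with eigenvalues in $[0,1+\mu\eta\xi]$. After division by $\lambda_{t+1}$, the accumulated errors are $O(\Lambda\lambda_t)=o(1)$. This proves the third inequality.

Finally, $\lambda_t^2=o(\xi_t)$, so

$$x_{t+1}=x_t\big(1+(1+o(1))\mu\xi_t\big),\qquad\xi_{t+1}=\xi_t\big(1-(2+o(1))\mu x_t^2\big).$$

The first and last inequalities follow, and the induction is complete.

Thus $t_1\le5\Lambda/\mu$. Set $\rho=\lambda_{t_1}^2$. Since $\pi_{t_1}\asymp1$, (18) gives $\rho\asymp\alpha^{2-2\eta}$, and (17) gives the claim about the first column.

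On the remaining columns of $(q,V',W')$, the linear maps in (19) have common eigenspaces. On the range of $\iota$ the eigenvalue is exactly $1+\mu\eta\xi$. On its orthogonal complement the eigenvalues lie in $[0,1]$. As $\alpha=o(\sqrt\rho)$, we obtain $N_{t_1}/\sqrt\rho=\iota(U)+o(1)$.

Inserting (19) into (11) gives $\Delta_{t+1}=(1-\mu^2\xi_t^2)\Delta_t+O(\mu^2\rho)$. Hence $\|\Delta_{t_1}\|\lesssim\alpha^2+\mu^2t_1\rho\lesssim\rho$. Lastly, for $t<t_1$, the $(1,1)$ entry of $X-M_t$ is $\xi_t+O(\rho)\gtrsim\sqrt\rho$. ∎

## C Proofs of the main lemmas for Phase 2 and Phase 3

### C.1 Proof of Lemma 5.5

By (9), the sum of $\mu\|G_t\|$ over $t_1\le t<t_2$ is $O(\sqrt\rho)$. The descriptions of $(v_t;w_t)$ and $N_t$ in Lemma 5.4 therefore remain valid up to $t_2$.

**Reduction to a differential equation:** Fix $R\ge2$ and consider the window $0\le\mu\rho(t-t_2)\le R$. In this step, constants may depend on $R$, and sums are over the window.

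By (9), $\mu\sum\|G_t\|=O(1)$, so $N_t=O(\sqrt\rho)$. Lemma 5.1(a) gives $\mu\sum\|\nabla_t\|_F=O(\sqrt\rho)$, so $(v_t;w_t)=(e_1;e_1)+O(\sqrt\rho)$. Since $v_tw_t^T-X=O(\rho)$, all coordinates of $v_t$ and $w_t$ other than the first are $O(\rho)$.

Put $\Gamma_t=\|G_te_1\|_2+\|G_t^Te_1\|_2$. The vectors $G_tw_t$ and $G_t^Tv_t$ are parts of the gradient. Hence $\Gamma_t\lesssim\|\nabla_t\|_F+\sqrt\rho\,\|G_t\|$, and

$$\mu\sum\Gamma_t=O(\sqrt\rho).\tag{20}$$

Let $E^\circ$ denote $E$ with its first row and column set to zero, and define

$$\mathcal Q(E)=E^\circ-E^{\rm out}-s(E)\Pi-u(E)J+\mathcal S^*\mathcal S(E^{\rm out}).$$

The first row and column of $\mathcal P(M_t-X)$ agree with those of $G_t$. As this matrix is orthogonal to $\Pi$ and $J$, its inner products with $H_1$ and $H_2$ are $O(\Gamma_t+\beta\rho)$. Writing $N_t/\sqrt\rho=\hat N_t=(\hat V_t;\hat W_t)$, we deduce from (6) that

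$$G_t=\rho\,\mathcal Q(\hat V_t\hat W_t^T)+O(\Gamma_t+\rho^2).\tag{21}$$

Thus $\hat N_t$ follows Euler's method, with step $\mu\rho$, for

$$\dot{\hat N}=-\operatorname{sym}\big(\mathcal Q(\hat V\hat W^T)\big)\hat N.$$

By (20), the perturbations have total size $O(\sqrt\rho)$. The vector field is a fixed polynomial, and the iterates are bounded. Grönwall's inequality shows that, throughout the window, $\hat N_t$ is within $o(1)$ of the solution starting at $\iota(U)$, evaluated at time $\mu\rho(t-t_2)$.

**Solving the equation:** Symmetric blocks are orthogonal to $J$. The solution is therefore $\iota(\hat U)$, where

$$\dot{\hat U}=-(\hat U\hat U^T-\bar b\,\mathrm{Id})\hat U,\qquad\bar b=\|\hat U\|_F^2/d,\qquad\hat U(0)=U.$$

The singular vectors stay fixed, and the eigenvalues $b_i$ of $\hat U\hat U^T$ obey $\dot b_i=-2b_i(b_i-\bar b)$. Their product is constant, the smallest is nondecreasing, and $\ln(b_{\max}/b_{\min})$ has derivative $-2(b_{\max}-b_{\min})$. Hence $\hat U\hat U^T\to s_*\mathrm{Id}$.

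**Choice of $t_3$:** Given $\zeta'\in(0,1)$, choose $R$ so that $\|\hat U\hat U^T-s_*\mathrm{Id}\|_F\le\zeta'$ on $[R-1,R]$. By (20), some iteration $t_3$ in this part of the window has $\Gamma_{t_3}=o(\rho)$. At this iteration,

$$|s-s_*\rho|\le(\zeta'+o(1))\rho,\qquad u=o(\rho),\qquad\|G\|_F\le(\zeta'+o(1))\rho,$$

where the last bound uses (21). By (13), $|D|\lesssim\|G\|_F$. Taking $\zeta'$ to be a small multiple of $\zeta$ proves the three inequalities of the lemma. The rows $\mathcal I$ of each factor have norm $\sqrt\rho\,(\|\hat U\|+o(1))$, as required.

For $t_1\le t\le t_3$, the matrix $M_t-X$ differs from $\rho\hat V_t\hat W_t^T$ by a matrix of rank at most two. Hence $\|M_t-X\|\ge\rho\,\sigma_3(\hat V_t\hat W_t^T)\ge\rho(\sigma_d(U)^2-o(1))$. ∎

### C.2 Proof of Lemma 5.6

Apply Lemma 5.5 with a sufficiently small constant $\zeta$. For $\theta\le1$, a displacement of size $\theta\sqrt\rho$ from $Z_{t_3}$ changes $s$ and $u$ by $O(\theta\rho)$, since they depend only on the rows $\mathcal I$.

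As long as the iterates stay within $\zeta^{1/3}\sqrt\rho$ of $Z_{t_3}$, we therefore have $s\asymp\rho$, $|u|\le s$, and $|D|\le\zeta\rho$. In this ball, (4) and Lemma 5.3 apply. Lemma 5.1(c) and (10) give $\|\nabla_t\|_F\gtrsim\sqrt\rho\,g$.

**First stage:** Suppose that $\ell>\zeta^{1/2}\rho^2$ and that the distance from $Z_{t_3}$ is at most $\zeta^{2/3}\sqrt\rho$. Lemma 5.3(ii) gives

$$\ell\le|D|+\gamma|u|\lesssim g+\zeta^{2/3}\rho^2.$$

For small $\zeta$, this implies $g\gtrsim\ell$. By Lemma 5.1(b), the path length in this stage, including its last step, is $O(\zeta\sqrt\rho)$. The distance condition therefore cannot fail first. The residual falls to $\zeta^{1/2}\rho^2$ within $O(\ln(1/\rho)/(\mu\rho))$ iterations.

**Second stage:** Suppose that $2\gamma\beta<\ell\le\zeta^{1/2}\rho^2$. Then $|D|\le c_0s^2$ and $|h(s)|\le(1+o(1))\beta$. Lemma 5.3(i) gives $\ell\le(1+o(1))(|D|+\gamma\beta)$, so $|D|\ge\ell/3$. Since $\gamma=o(\rho)$, Lemma 5.3(iii) yields $g\gtrsim\rho\ell$.

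Thus $\|\nabla_t\|_F\gtrsim\rho^{3/2}\ell_t$. By Lemma 5.1(b), the additional path length is $O(\zeta^{1/2}\sqrt\rho)$, so the iterates stay in the ball of radius $\zeta^{1/3}\sqrt\rho$. The residual falls to $2\gamma\beta$ within $O(\ln(1/\beta)/(\mu\rho^3))$ iterations. In both stages, $\|M_t-X\|\ge s\gtrsim\rho$. ∎

### C.3 Proof of Lemma 5.7

**The iterates stay near the wrong branch:** Let $W^{\rm out}$ consist of the rows of $W$ beyond $k+1$. We show by induction that, for $t\ge t_4$, (10) holds and

$$\ell_t\le2\gamma\beta,\qquad\tfrac32\beta\le s_t\le4L,\qquad\|W_t^{\rm out}\|_F\le\|W_{t_4}^{\rm out}\|_F.\tag{22}$$

Assume this at iteration $t$. Since $\|K\|_F\le\|V\|\|W^{\rm out}\|_F$, we have $\|M\|\lesssim1+\|V\|$. Lemma 5.1(c) then bounds both factors by a constant independent of $t$. Thus (4) holds, which preserves (10) and the first inequality of (22).

As a function of $W^{\rm out}$, the loss is a constant plus a positive semidefinite quadratic form with bounded coefficients. Since $\mu=o(1)$, the gradient step does not increase $\|W^{\rm out}\|_F$.

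Next, (7) gives $|u|\le2\beta$ and $|D|=o(\beta^2)$, so all parts of Lemma 5.3 apply. Part (i) gives $|h(s_t)|\le(2+o(1))\beta$. By (8), this forces $1.8\beta\le s_t\le3.5L$. One step changes $s$ by $O(\ell_t)=o(\beta)$, which completes the induction.

Together with (7) and Lemma 5.6, this proves $\|M_t-X\|\ge\beta$ for all $t$.

**Progress along the branch:** Put

$$\omega_t=1-\frac{\ell_t}{\gamma\beta}\in[-1,1],\qquad\vartheta=\frac{\gamma^2\beta^3}{\rho L}.$$

We have $\chi\ge\beta$, $\chi/s\ge1/L$, and $s\ge\beta^2/L$. Hence both alternatives of Lemma 5.3(iv) imply

$$sg^2\gtrsim\frac{\gamma^2\beta^2}{L}(|\omega|+\beta)\,\ell^2.$$

By Lemma 5.1(c) and (10), both $\sigma_k(V)^2$ and $\sigma_k(W)^2$ are at least of order $s^2/(s+\rho)\gtrsim s\beta/\rho$. Therefore

$$\|\nabla_t\|_F^2\gtrsim\vartheta(|\omega_t|+\beta)\,\ell_t^2.\tag{23}$$

Lemma 5.1(b) now shows that $\ell_t\to0$ and that the path has finite length. At the limit, $D=0$ and $u=0$. Lemma 5.3(i) gives $h(s)=0$, so $s=L$.

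While $\omega_t\le0.9$, (4) and (23) give

$$\omega_{t+1}-\omega_t\gtrsim\mu\vartheta(|\omega_t|+\beta).$$

Thus $|\omega_t|+\beta$ shrinks geometrically while $\omega_t$ is negative and grows geometrically afterwards. We reach $\omega_t\ge0.9$ within $O(\ln(1/\beta)/(\mu\vartheta))$ iterations. This is the claimed bound on $t_5$, and it dominates $t_4$ because $\vartheta\le\rho^3$.

From then on, $\ell_t\le\gamma\beta/10$, and Lemma 5.3(i) gives $|h(s_t)|\le\beta/5$. Since $|h(s)|\ge\beta|1-s/L|$, we obtain $s_t\ge4L/5$. ∎

## D Proof of Theorem 3.4

In this appendix, constants depend only on $\kappa$. Rotate the columns once, using the singular value decomposition of $Z_0$. Write $Z_t=[S_t,N_t]$, where $S=(V_S;W_S)$ has $r$ columns and $N=(V_N;W_N)$. Then $\nu_t:=\|N_t\|_F^2$ satisfies $\nu_0\le\rho$.

**Preliminary bounds:** The RIP and the triangle inequality give $\|\mathcal A(E)\|_2\le\sqrt{3/2}\,\|E\|_*$ for every $E$. Hence $\|G\|\le2\ell$ and $\|\mathcal A(V_NW_N^T)\|_2\le\nu$. Applying the RIP to $V_SW_S^T-X$ yields

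$$\|V_SW_S^T-X\|_F\le\sqrt2(\ell+\nu),\qquad\|M-X\|_F\le2(\ell+\nu).\tag{24}$$

Suppose that $\|Z\|\le5$ and $\ell,\nu\le c_1$, for a small constant $c_1$. The derivative of $Z\mapsto\mathcal A(VW^T)$ then has norm $O(1)$, by the RIP for the signal columns and the nuclear norm bound for the others. So $\|\nabla_t\|_F\lesssim\ell_t$. The quadratic term in the update of $\mathcal A(M_t)$ has norm at most $\mu^2\|\nabla_t\|_F^2$. Hence

$$\ell_{t+1}^2=\ell_t^2-(2\mu+O(\mu^2))\|\nabla_t\|_F^2,$$

and (4) holds.

While (4) holds, Lemma 5.1(a) gives $\|\Delta_t\|\le10$. If also $\nu_t\le c_1$, then $\|M_t\|\le2$ by (24), and $\|Z_t\|\le5$ by Lemma 5.1(c). By induction, all these bounds persist as long as $\nu_t\le c_1$.

Let $\mathsf d$ be the Frobenius distance from $S$ to the set of exact factorizations of $X$ with $r$ columns. By (24), $\sigma_r(V_S),\sigma_r(W_S)\ge1/(10\kappa)$. The matrices $V^\sharp=X(W_S^T)^\dagger$ and $W^\sharp=(V^{\sharp\dagger}X)^T$ form an exact factorization within $O(\ell+\nu)$ of $S$. Thus $\mathsf d\lesssim\ell+\nu$.

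Let $P=(P_V;P_W)$ be the difference between $S$ and a nearest exact factorization. Expanding the products gives

$$\langle\nabla_S\mathcal L,P\rangle=\langle G,\,V_SW_S^T-X+P_VP_W^T\rangle,\qquad\langle\nabla_N\mathcal L,N\rangle=2\langle G,V_NW_N^T\rangle.$$

Consequently,

$$\langle\nabla_S\mathcal L,P\rangle\ge\ell^2-\ell\nu-\ell\mathsf d^2,\qquad\langle\nabla_S\mathcal L,P\rangle+\tfrac12\langle\nabla_N\mathcal L,N\rangle\ge\ell^2-\ell\mathsf d^2.\tag{25}$$

**The residual falls to order $\rho$:** While $\ell>4\rho$ and $\nu\le2\rho$, we have $\mathsf d\lesssim\ell$. The first inequality in (25) then gives $\|\nabla_t\|_F\gtrsim\ell_t$. Thus $\ell_t\le e^{-c\mu t}\ell_0$ and $\mu\sum\ell_t\lesssim\ell_0$.

Since $\nu_{t+1}\le(1+2\mu\ell_t)^2\nu_t$ and $\ell_0$ is small, the condition $\nu\le2\rho$ persists up to the first iteration $t'$ with $\ell_{t'}\le4\rho$.

**The residual falls to order $\rho^2$:** Put $\Psi=\mathsf d^2+\nu/2$, so that $\Psi_{t'}\le2\rho$. While $\Psi\le3\rho$, we have $\mathsf d\lesssim\rho$. The second inequality in (25) gives

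$$\Psi_{t+1}\le\Psi_t-2\mu(\ell_t^2-\ell_t\mathsf d_t^2)+\mu^2\|\nabla_t\|_F^2\le\Psi_t-\tfrac12\mu\ell_t^2+C_1\mu\rho^4.$$

Let $n=\lfloor1/(C_1\mu\rho^3)\rfloor$ and $t''=t'+n$. Summing shows that $\Psi_t\le3\rho$ up to $t''$ and that $\frac12\mu n\,\ell_{t''}^2\le3\rho$. Hence $\ell_{t''}\lesssim\rho^2$.

**The remaining motion:** For $t\ge t''$, Lemma 5.1(a) gives

$$\sqrt{\nu_t}\le\sqrt{6\rho}+\sqrt{\mu t}\,\ell_{t''},\qquad\text{so}\qquad\nu_t\lesssim\rho+\rho^4\mu t.$$

This stays below $c_1$ when $\rho^4\mu t\le c$. Throughout, $\ell_t\le e^{-c\mu t}\ell_0+4\rho$, and (24) completes the proof. ∎

## E Proofs of the main results, Theorems 3.2 and 3.3

The conclusions of Section 5.4 hold, for almost every $\bar Z$, once $\alpha$ is small. By dominated convergence, their failure probability tends to zero along every admissible sequence with $\alpha\to0$. It is therefore at most $\varepsilon$ for all admissible parameters with $\alpha\le\alpha_0$. The same applies to the explicit bounds derived below, in which a spare power of $\alpha$ absorbs the constants that depend on $\bar Z$.

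**Proof of Theorem 3.2.** Take $L=1$ and $\beta=\alpha_1^{2-\eta}$. These parameters are admissible for every $\alpha\in[\alpha_1,\alpha_0]$. The RIP and the number of measurements were established in Section 5.3. Part (a) follows from (9) with $T=t_2$, since $2\eta<1/k$. Part (b) follows from Lemma 5.7 and (7). ∎

**Proof of Theorem 3.3(b).** Take $\beta=\alpha^{2-\eta}$ and put $b=\alpha^8\mu t$. If $b\le\beta$, take $L=1$. By Lemma 5.7, the error is at least $\beta\ge(\alpha^2+b)/2$.

Otherwise, take $L=\min\{1,b\alpha^{-2\eta}\}$, which is admissible. Lemma 5.7 gives $\mu t_5\lesssim L\alpha^{-8+3\eta}\Lambda^3$. For small $\alpha$, it follows that

$$\mu t_5\le L\alpha^{-8+2\eta}\le\mu t.$$

The error is then at least $4L/5\ge\frac12\min\{1,\alpha^2+b\}$. ∎

**Proof of Theorem 3.3(a).** We show that the iterates reach the hypotheses of Theorem 3.4 with $\rho=\alpha^{2-O(\delta)}$.

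Let $F=\mathcal A^*\mathcal A(X)$, with leading singular triple $(\sigma,v,w)$. By (3), $|\sigma-1|\le\delta$, $\sigma_2(F)\le\delta$, and $\|vw^T-X\|_*\lesssim\delta$. Put

$$z=\frac{(v;w)}{\sqrt2},\qquad x_t=\frac{\|z^TZ_t\|_2}{\sqrt2},\qquad\theta_t=\frac{\|(\mathrm{Id}-zz^T)Z_t\|_F}{\|z^TZ_t\|_2}.$$

With probability at least $1-\varepsilon$, both $\|\bar Z\|_F$ and $1/\|z^T\bar Z\|_2$ are bounded by a constant depending only on $\varepsilon$ and the dimensions. We work on this event.

For $\mu t$ in any fixed bounded interval, (2) and (3) give

$$Z_t=(\mathrm{Id}+\mu\operatorname{sym}(F))^tZ_0+O(\alpha^3).$$

By the spectral gap of $\operatorname{sym}(F)$, there is $t_0=O(1/\mu)$ with $\theta_{t_0}\le\delta$ and $x_{t_0}\asymp\alpha$. The constants in this paragraph may depend on $\varepsilon$, $\delta$, and the dimensions, but not on $\mathcal A$. Unless stated otherwise, those below are absolute.

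When $x,\theta\le1$, we have $\|M-x^2X\|_*\lesssim(\theta+\delta)x^2$. Therefore

$$Z_{t+1}=\big(\mathrm{Id}+\mu(1-x_t^2)\operatorname{sym}(F)+\mu\mathcal E_t\big)Z_t,\qquad\|\mathcal E_t\|\lesssim(\theta_t+\delta)x_t^2.\tag{26}$$

Projecting onto $z$ and onto its orthogonal complement gives

$$\frac{x_{t+1}}{x_t}=1+\mu(1-x_t^2)\sigma+O\big(\mu(\theta_t+\delta)x_t^2\big),\qquad\theta_{t+1}+\delta\le(\theta_t+\delta)(1+C\mu x_t^2).\tag{27}$$

Fix a small absolute constant $\zeta$, and let $T$ be the first iteration after $t_0$ with $x_T^2\ge1-\zeta$. Before $T$, as long as $\theta+\delta\le c\zeta$, we have $x_{t+1}\ge(1+\mu\zeta/2)x_t$. Thus $\mu\sum x_t^2\lesssim1/\zeta$, and (27) gives $\theta_t+\delta\le2\delta e^{C/\zeta}$.

If $\delta$ is below a suitable absolute constant, the condition $\theta+\delta\le c\zeta$ therefore persists up to $T$. It follows that

$$T\lesssim\Lambda/\mu,\qquad\|Z_T\|\le3,\qquad\ell_T\lesssim\zeta+\mu.$$

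It remains to bound the nuisance part. The two largest singular values of the matrix multiplying $Z_t$ in (26) are at most

$$1+\mu(1-x_t^2)\sigma+C\mu x_t^2\qquad\text{and}\qquad1+\mu\delta+C\mu x_t^2.$$

The product of the two largest singular values is submultiplicative. By (27), the ratio $\sigma_1(Z_t)\sigma_2(Z_t)/x_t$ thus grows by a factor of at most $\exp(\mu\delta+C\mu x_t^2)$ per step.

Since $\sigma_1(Z_T)\ge x_T$, we obtain $\sigma_2(Z_T)\le C'\alpha^{1-C\delta}$, where $C'$ depends on $\varepsilon$, $\delta$, and the dimensions. After increasing $C$ and decreasing $\alpha_0$,

$$\sum_{i>1}\sigma_i(Z_T)^2\le\rho:=\alpha^{2-C\delta}.$$

Apply Theorem 3.4 at $T$. After $O(\Lambda/\mu)$ further iterations, its exponential term is below $\rho$. This proves the bound whenever $\rho^4\mu t\le c$. For larger $t$, the right-hand side in Theorem 3.3(a) exceeds one after a final increase of $C$. ∎
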